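# LOOK-AHEAD AND LATENT MEMORY IN VARIATIONAL INFERENCE FOR PAIRWISE MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential latent variable models are usually trained with a variational distribution that sees few future observations, or none. We ask how many latent states are needed to bring the evidence lower bound within $\varepsilon$ per observation of the true log-likelihood, when the variational distribution looks $k$ steps ahead. The sources are stationary, continuous and light-tailed, and their conditional law depends smoothly and identifiably on a rapidly decaying linear filter of the past. They include all centered scalar Gaussian processes with a positive $C^\infty$ spectral density. The fitted models may be arbitrarily nonlinear.

For recurrent networks, hidden Markov models, stochastic recurrent networks and pairwise Markov models, we express the answer through the singular values of a shifted Hankel matrix. Our bounds are uniform in $k$, and match up to factors $\varepsilon^{o(1)}$ in the accuracy and in the number of states. At this precision, pairwise Markov models and stochastic recurrent networks are equivalent. For predictors of finite order, we obtain the exact first-order rate at which look-ahead replaces latent memory.

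***Index Terms*—** Variational inference; Pairwise Markov models; Look-ahead; Hankel operators; Modelling power.

## 1. INTRODUCTION

We write $\mathbf{x}_T=(x_0,\dots,x_T)$ for observations in $\mathbb{R}^d$ and $\mathbf{h}_T=(h_0,\dots,h_T)$ for latent variables. The law of the source is $p$ and that of a model is $p_\theta$. Relative entropy, mutual information and differential entropy are denoted by $\mathrm{KL}$, $I$ and $\mathrm{Ent}$, and are measured in nats.

### 1.1. Modelling power and variational training

Morales and Petetin [1] use the Pairwise Markov Model (PMM) [2] as a common extension of the Hidden Markov Model (HMM), the Recurrent Neural Network (RNN) and the Stochastic RNN (SRNN). They compare these models in the linear Gaussian case, as do [3, 4]. They then train nonlinear PMMs by maximizing the Evidence Lower Bound (ELBO). As in [5], their variational distribution draws $h_t$ without seeing any observation after time $t$.

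This restriction affects modelling power, since the ELBO rewards a latent structure only if its posterior can be approximated in the variational family. Bayer et al. [6] identified the resulting conditioning gap and showed that it changes the optimal model. Experiments in [7] question whether stochastic latent variables help at all. These works leave open what each architecture can achieve, for a given latent size, when both the model and the variational distribution are optimized.

The closest quantitative results concern prediction. For hidden Markov sources on a finite alphabet, [8] relates the number of predictive features to the dimension of the set of beliefs, and [9] determines orders of magnitude for recursive memory. Hankel singular values appear in the past–future information bottleneck of linear systems [10]. It is also known that stochastic generators can be much smaller than predictors [11]. To our knowledge, the trade-off between latent size and variational look-ahead has not been determined, even for a Gaussian ARMA source.

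### 1.2. Generative models with finitely many latent states

One real coordinate can hold any amount of information. We therefore let $h_t$ take $M$ values and measure memory by $\log M$. All kernels are time-homogeneous and measurable, with no parametric restriction.

#### 1.2.1. PMM

The pair $(h_t,x_t)$ is a Markov chain, with any initial law and any transition $p_\theta(h_t,x_t|h_{t-1},x_{t-1})$.

#### 1.2.2. SRNN and HMM

An SRNN is a PMM with transition $p_\theta(h_t|h_{t-1},x_{t-1})\,p_\theta(x_t|h_t)$. It is an HMM if the first factor does not involve $x_{t-1}$.

#### 1.2.3. RNN

An RNN is an SRNN in which $h_0$ is fixed and $h_t$ is a function of $(h_{t-1},x_{t-1})$.

### 1.3. Scope of the paper

We solve this problem, up to subpolynomial factors, for smooth sources driven by a rapidly decaying linear filter of their past. Dependence that lies inside the look-ahead window can be carried by stochastic latent variables at almost no cost in memory. Dependence that reaches beyond the window must be stored to precision $\sqrt\varepsilon$.

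Section 2 states the result. Section 3 proves the lower bound, and section 4 builds models that attain it. In section 5 we rank the four architectures and treat the linear Gaussian sources of [1].

## 2. MAIN RESULT

### 2.1. Sources

The source $(x_t)_{t\in\mathbb Z}$ is stationary. Given its past, $x_t$ has Lebesgue density $g(\cdot|s_t)$, where

$$s_t=\sum_{j\ge1}A_jx_{t-j}\in\mathbb{R}^m. \tag{1}$$

We assume the following, for some $\gamma>0$ and $b\ge1$.

- **(A1)** $\|A_j\|=O(j^{-\ell})$ for every $\ell$.
- **(A2)** $\mathbb E\exp(|x_0|^\gamma)<\infty$.
- **(A3)** The function $g$ is positive and bounded, and $\log g$ is $C^\infty$ in $s$. For every multi-index $\alpha$, including $0$,
$$|\partial_s^\alpha\log g(x|s)|\le C_\alpha(1+|x|+|s|)^{b\max(1,|\alpha|)}.$$
- **(A4)** With $w=(1+|s|+|s'|)^b$,
$$\mathrm{KL}\big(g(\cdot|s)\,\|\,g(\cdot|s')\big)\le Cw|s-s'|^2,\qquad \min(1,|s-s'|)\le Cw\,\|g(\cdot|s)-g(\cdot|s')\|_1.$$

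A centered scalar Gaussian process with a positive $C^\infty$ spectral density satisfies these conditions, because the inverse of its outer spectral factor is $C^\infty$. So does a causal invertible vector ARMA process whose innovations are nondegenerate Gaussian or have independent logistic coordinates.

### 2.2. The variational gap

A variational distribution $q(\mathbf h_T|\mathbf x_T)$ has *look-ahead* $k\in\{0,1,\dots,\infty\}$ if, for each $t$, the law of $\mathbf h_t$ depends only on $\mathbf x_{\min(t+k,T)}$. Define

$$\Delta_k(\theta)=\limsup_{T\to\infty}\frac1T\,\inf_q\,\mathrm{KL}\big(p(\mathbf x_T)q(\mathbf h_T|\mathbf x_T)\,\big\|\,p_\theta(\mathbf x_T,\mathbf h_T)\big), \tag{2}$$

where the infimum is over such $q$. The divergence in (2) is the true expected log-likelihood minus the expected ELBO.

Nothing changes if we require $q=\prod_t q(h_t|h_{t-1},\mathbf x_{t+k})$. Indeed, this Markov version of $q$ has the same marginals on consecutive pairs and at least the same entropy. Thus $k=0$ is the family (26) of [1], while $k=\infty$ corresponds to the exact likelihood. For an RNN, (2) does not depend on $k$.

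For each architecture, let $M_k(\varepsilon)$ be the least number of latent states of a model with $\Delta_k(\theta)\le\varepsilon$.

### 2.3. The number of latent states

Put $A_0=0$. For $v\ge0$, consider the block Hankel matrix and the block column

$$H_v=(A_{v+i+j-1})_{i,j\ge1},\qquad G_v=(A_{v+i-1})_{i\ge1}, \tag{3}$$

and set $H_\infty=G_\infty=0$. For a compact operator $K$ with singular values $\sigma_1(K)\ge\sigma_2(K)\ge\cdots$, let

$$N(K,\delta)=\prod_{j\ge1}\max\big(1,\sigma_j(K)/\delta\big). \tag{4}$$

This is the classical volumetric expression for the covering numbers of an ellipsoid [12].

**Theorem 1** *Assume (A1)–(A4). Associate an operator with each architecture:*

$$K=\begin{cases}H_0&\text{for the RNN,}\\ G_{k+1}\oplus H_{k+1}&\text{for the HMM,}\\ H_{k+1}&\text{for the SRNN and the PMM.}\end{cases} \tag{5}$$

*For every $\eta\in(0,1/2)$ there is $\varepsilon_0>0$, depending only on $\eta$ and the source, such that for all $0<\varepsilon<\varepsilon_0$ and all $k\in\{0,1,\dots,\infty\}$,*

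$$N\big(K,\varepsilon^{1/2-\eta}\big)\;\le\;M_k(\varepsilon)\;\le\;\varepsilon^{-\eta}\,N\big(K,\varepsilon^{1/2+\eta}\big). \tag{6}$$

In the proofs, $\varepsilon$ is small. Constants $C$ and terms $o(1)$ are independent of $k$, of $T$ and of the fitted model. We use

$$B=(\log 1/\varepsilon)^{2/\gamma},\qquad L=\min\Big\{l\ge1:\sum_{j>l}j\|A_j\|\le\varepsilon^2\Big\},\qquad \beta_r=\sum_{j\ge r}\|A_j\|. \tag{7}$$

Both $B$ and $L$ are $\varepsilon^{-o(1)}$. By (A2) and Minkowski's inequality, the $L^\ell$ norms of $x_0$ and $s_0$ are at most $C\ell^{1/\gamma}$. Hence $\mathbb P(|x_0|>B)$ and $\mathbb P(|s_0|>B)$ are smaller than any power of $\varepsilon$.

## 3. THE LOWER BOUND

We show that one latent state must determine the contribution of the past to the forecasts beyond the look-ahead window. Standard information inequalities [13] are used freely.

### 3.1. Two preliminary estimates

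**Lemma 1** *We have $I(x_{<0};\mathbf x_T)\le C$. The differential entropy of a scalar coordinate of $x_t$, given all the other scalar coordinates of $x_{\le t'}$, is at least $-C$ for every $t'\ge t$.*

*Proof.* A mutual information is at most the expected divergence from any reference law that ignores the input. Take the reference $\prod_\tau g(x_\tau|s'_\tau)$, where $s'_\tau$ is (1) with $x_{<0}$ replaced by zero. By (A4),

$$I(x_{<0};\mathbf x_T)\le C\sum_{\tau\ge0}\|s_\tau-s'_\tau\|_{L^4}^2\le C\sum_{r\ge1}\beta_r^2<\infty.$$

Replacing only $x_t$ by zero gives $I(x_t;x_{t+1:t'}|x_{<t})\le C$ in the same way. Since $g$ is bounded, $\mathrm{Ent}(x_t|x_{<t})\ge-C$. Therefore $\mathrm{Ent}(x_t|x_{<t},x_{t+1:t'})\ge-C$.

The other $d-1$ coordinates of $x_t$ have finite variance, so their conditional entropy is at most $C$. The chain rule completes the proof. ∎

Put $v=0$ for an RNN and $v=k+1$ otherwise. If $v>L$, then $\|K\|\le\varepsilon^2$ and the lower bound in (6) equals $1$. We may thus assume $v\le L$.

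**Lemma 2** *Let $\Delta_k(\theta)\le\varepsilon$. There exist a horizon $T$, a variational distribution with look-ahead $k$, and a time $u\le T-2L$ with the following properties under the joint law of the source and of $\mathbf h_T\sim q$.*

1. *For $u+v\le t\le u+2L$, some function $\hat s_t$ of $(h_u,x_{u:t-1})$ satisfies $\mathbb E|s_t-\hat s_t|\le\varepsilon^{1/2-o(1)}$.*
2. *For an HMM, $\hat s_t$ does not depend on $x_u$. Moreover $I(x_u;O|h_u)\le8L\varepsilon$, where $O=(x_{<u},x_{u+1:u+2L})$.*

*Proof.* For large $T$, choose $q$ such that the divergence in (2) is at most $3\varepsilon T/2$. Conditioning the source on $x_{<0}$ adds $I(x_{<0};\mathbf x_T)\le C$, which leaves a total of at most $2\varepsilon T$. By the chain rule, this total is a sum of nonnegative terms, one for each pair $(h_t,x_t)$. Hence some window $[u,u+2L]\subset[1,T]$ contributes at most $8L\varepsilon$.

In this window, marginalize out $h_{u+1:u+2L}$ and apply the chain rule in the order $h_u,x_u,x_{u+1},\dots$. Let $t\ge u+v$. The look-ahead condition, or determinism for an RNN, shows that the law of $x_t$ given $(x_{<t},\mathbf h_u)$ is still $g(\cdot|s_t)$. The corresponding law under the model is $P_t=p_\theta(\cdot|h_u,x_{u:t-1})$. Consequently

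$$\mathbb E\,\mathrm{KL}\big(g(\cdot|s_t)\,\|\,P_t\big)\le8L\varepsilon. \tag{8}$$

Choose $\hat s_t$ in a countable dense subset of $\{|s|\le B\}$ so as to minimize $\|g(\cdot|s)-P_t\|_1$ to within $\varepsilon$. On $\{|s_t|\le B\}$, (A4) gives

$$|s_t-\hat s_t|\le CB^{b+1}\big(\|g(\cdot|s_t)-P_t\|_1+\varepsilon\big).$$

The complementary event contributes at most $\varepsilon$ to $\mathbb E|s_t-\hat s_t|$. Pinsker's inequality and (8) prove the first claim.

For an HMM, $P_t$ does not involve $x_u$. Consider the law that follows $pq$ before time $u$ and the model from time $u$ on. Under it, $x_u$ and $O$ are independent given $h_u$. The conditional mutual information under $pq$ is at most the divergence from any such law, which here is at most $8L\varepsilon$. ∎

### 3.2. Proof of the lower bound

Let $\delta=\varepsilon^{1/2-\eta}$. Suppose that $H_v$ has $n\ge1$ singular values $\sigma_1,\dots,\sigma_n$ above $\delta$.

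By (7), keeping only the first $L$ block rows and columns changes $H_v$ by at most $\varepsilon^2$ in operator norm. The first $n$ singular values of this section are therefore at least $\sigma_j/2$. By the Cauchy–Binet formula, the sum of its squared $n\times n$ minors is at least $\prod_j(\sigma_j/2)^2$. There are at most $(mdL^2)^n$ such minors, so some $n\times n$ submatrix $D$ satisfies

$$|\det D|\ge(CL)^{-n}\sigma_1\cdots\sigma_n. \tag{9}$$

Block row $i$ of $H_v$ corresponds to $s_{u+v+i-1}$, and block column $j$ to $x_{u-j}$. Let $\xi$ be the $n$ coordinates of $x_{<u}$ selected by the columns of $D$. Let $Z$ collect all the other coordinates of $x_{\le u+2L}$. Lemma 1 and the chain rule give $\mathrm{Ent}(\xi|Z)\ge-Cn$.

The selected coordinates of the $s_t$ equal $D\xi$ plus a function of $Z$. By Lemma 2, each coordinate of $D\xi$ can thus be estimated from $(h_u,Z)$ with mean absolute error at most $\varepsilon^{1/2-o(1)}$. A real variable with mean absolute value $a$ has entropy at most $\log(2ea)$. It follows that

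$$\mathrm{Ent}(\xi|h_u,Z)\le n\log\varepsilon^{1/2-o(1)}-\log|\det D|.$$

Together with (9), this yields

$$I(h_u;\xi|Z)\ \ge\ \sum_{j\le n}\log\frac{\sigma_j}{\delta}+n\,(\eta-o(1))\log\frac1\varepsilon\ \ge\ \log N(H_v,\delta)+1. \tag{10}$$

Since $Z$ contains $x_u$, we obtain

$$I(h_u;x_{\le u+2L}\,|\,x_u)\ge\log N(H_v,\delta). \tag{11}$$

This also holds trivially if $n=0$. The left side is at most $\log M$, which settles the RNN, the SRNN and the PMM.

For an HMM, $\hat s_t$ does not use $x_u$. We may then repeat the argument with $G_v$ in place of $H_v$, selecting $\xi$ among the coordinates of $x_u$. If $N(G_v,\delta)>1$, the analogue of (10) gives $I(h_u;x_u|O)\ge\log N(G_v,\delta)+1$. By Lemma 2,

$$I(h_u;x_u)\ \ge\ I(h_u;x_u|O)-I(x_u;O|h_u)\ \ge\ \log N(G_v,\delta).$$

The bound $I(h_u;x_u)\ge\log N(G_v,\delta)$ is trivial if $N(G_v,\delta)=1$. Adding it to (11) gives $\log M\ge\log N(G_v\oplus H_v,\delta)$. ∎

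Finiteness of the latent space was used only to bound a mutual information by $\log M$. For continuous latent variables, the same argument bounds $\max_u I(h_u;\mathbf x_T)$ from below.

## 4. MODELS THAT ATTAIN THE BOUND

A deterministic recursion will compute the contribution of lags beyond the look-ahead window. The remaining lags will be handled by random particles. The latter step adapts the auxiliary-variable expansions of statistical mechanics [14], which were used with Poisson intervals in [15]. Here we must also control the number of states and the look-ahead.

It suffices to treat $k\le L$. Indeed, for $k=L$ the operators $H_{k+1}$ and $G_{k+1}$ have norm at most $\varepsilon^2$, and more look-ahead cannot increase (2). Put $\bar x_t=x_t\mathbf 1\{|x_t|\le B\}$ for $t\ge0$, and $\bar x_t=0$ for $t<0$.

### 4.1. The deterministic part

**Lemma 3** *Let $v\ge0$, $\delta>0$ and $l\ge1$ satisfy $B\sum_{j>l}j\|A_j\|\le\delta/4$. Put $\delta'=\delta/(15\sqrt d\,Bl)$. There exist:*

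- *a quantizer $x_t\mapsto\hat x_t$ with at most $N(G_v,\delta')$ values;*
- *a time-homogeneous recursion $(Y_t,\hat x_t)\mapsto(Y_{t+1},y_t)$, in which $Y_0=0$ and $Y_t$ takes at most $N(H_v,\delta')$ values;*

*such that*

$$|y_t|\le B\beta_v,\qquad \Big|y_t-\sum_{j\ge v}A_j\bar x_{t+v-j}\Big|\le4l\delta. \tag{12}$$

*For $v=0$, $y_t$ depends only on $Y_t$.*

*Proof.* Let $\mathcal Y=\{H_vw:\sup_j|w_j|\le B\}\subset\ell^2$. Take as state space a maximal $\delta$-separated subset of $\mathcal Y$ containing $0$.

Truncating $w$ after $l$ terms moves $H_vw$ by at most $\delta/4$. The truncated points are $\delta/2$-separated. They lie in an ellipsoid of dimension at most $dl$, with semi-axes at most $B\sqrt l\,\sigma_j(H_v)$. Round their principal coordinates toward zero on a grid of mesh $\delta/(5\sqrt{dl})$. This map is injective on them, and its $j$-th coordinate takes at most $\max(1,\sigma_j(H_v)/\delta')$ values. This bounds the number of states.

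The same count applies to a maximal $\delta$-separated subset of $\{G_vx:|x|\le B\}$. It provides $\hat x_t$ with $|\hat x_t|\le B$ and $\|G_v(\hat x_t-\bar x_t)\|\le\delta$.

Let $y_t$ be the first block of $Y_t+G_v\hat x_t$. Deleting that block leaves an element of $\mathcal Y$, which we round to a nearest state $Y_{t+1}$. The first bound in (12) is immediate, and the last claim follows from $A_0=0$.

Step $t$ adds to the state an error $e_t$ with $\|e_t\|\le2\delta$. Its $i$-th block also satisfies $|e_t(i)|\le4B\beta_i$. The output error is at most

$$\delta+\sum_{i\ge1}|e_{t-i}(i)|\le\delta+2l\delta+4B\sum_{i>l}\beta_i\le4l\delta.\qquad∎$$

Apply the lemma with $v$ as in section 3, $l=L$ and $\delta=\varepsilon^{1/2+\eta}$. Then $\delta'\ge\varepsilon^{1/2+2\eta}$. With $y_t=0$ for $t<0$, set

$$\hat s_t=y_{t-v}+\sum_{1\le j<v}A_j\bar x_{t-j}. \tag{13}$$

For large $t$ we have $\|s_t-\hat s_t\|_{L^4}\le4L\delta+\varepsilon$. By (A4),

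$$\mathbb E\,\mathrm{KL}\big(g(\cdot|s_t)\,\|\,g(\cdot|\hat s_t)\big)\le CB^b(4L\delta+\varepsilon)^2\le\varepsilon/2. \tag{14}$$

For $v=0$, the state $h_t=Y_t$ and the emission $g(\cdot|\hat s_t)$ form an RNN that satisfies (6). From now on $v=k+1\ge1$.

Define $\rho_t=g(x_t|\hat s_t)$ if $|x_t|\le B$, and $\rho_t=\varepsilon g(x_t|0)$ otherwise. Put $\rho(\mathbf x_T)=\prod_{t=0}^T\rho_t$. Then

$$\int\rho\,\mathrm d\mathbf x_T\le(1+\varepsilon)^{T+1},\qquad \mathbb E\log\frac{p(\mathbf x_T)}{\rho(\mathbf x_T)}\le\varepsilon T+O_\varepsilon(1), \tag{15}$$

where $O_\varepsilon(1)$ is bounded in $T$. For the second inequality, use $\mathbb E\log p(\mathbf x_T)\le\sum_t\mathbb E\log g(x_t|s_t)$ and (14). By (A3) and the Cauchy–Schwarz inequality, the event $|x_t|>B$ costs at most $\varepsilon/2$ per step.

### 4.2. Expansion of the short-range part

Apply Lemma 3 again, with $v=0$ and $\delta=B^{-b-1}$. By (A1) we can take $l=B^{o(1)}$. This gives a coarse state $\tilde Y_t$ with at most

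$$(CB^{b+3})^{dl}=\exp(B^{o(1)})=\varepsilon^{-o(1)}$$

values. Its output $\tilde s_t$ is a function of $\tilde Y_t$, and $|\hat s_t-\tilde s_t|\le2B^{-b}$.

Let $\chi$ be a smooth function equal to $1$ on $\{|z|\le2\}$ and supported in $\{|z|<3\}$. For $|x_t|\le B$, consider

$$z\mapsto\chi(z)\big[\log g(x_t|\tilde s_t+B^{-b}z)-\log g(x_t|\tilde s_t)\big],\qquad z\in[-\pi,\pi]^m.$$

By (A3), this function and each of its derivatives are bounded independently of $\varepsilon$. Its Fourier coefficients therefore satisfy $|F_\omega(x_t,\tilde s_t)|\le f_\omega$, for a fixed rapidly decreasing sequence $(f_\omega)_{\omega\in\mathbb Z^m}$. Set $F_\omega=0$ when $|x_t|>B$.

Write (13) as $\hat s_t=u_1+\dots+u_v$, where $u_j=A_j\bar x_{t-j}$ for $j<v$ and $u_v=y_{t-v}$. Then $|u_j|\le B\beta_j$. With $E_j=\exp(\mathrm iB^b\omega\cdot u_j)$,

$$\exp(\mathrm iB^b\omega\cdot\hat s_t)=1+\sum_{r=1}^v(E_r-1)\prod_{j<r}E_j.$$

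Call $a=(t,\omega,r)$, with $1\le r\le v$, an *atom*. It covers the interval $[t-r,t]$, and we write $\tau\in a$ for times in that interval. Its *range* is $r$, and its *size* and *coefficient* are

$$|a|=1+|\omega|_\infty+r,\qquad \lambda_a=f_\omega\min\big(2,B^{b+1}|\omega|\beta_r\big).$$

Atoms with $\lambda_a=0$ are discarded. Evaluating the Fourier series at $z=B^b(\hat s_t-\tilde s_t)$ gives

$$\rho(\mathbf x_T)=\prod_{t=0}^T\psi(x_t,\tilde s_t)\ \prod_{a\subset[0,T]}\exp\Big(\lambda_a\,\mathrm{Re}\prod_{\tau\in a}z_{a,\tau}\Big),\qquad |z_{a,\tau}|\le1. \tag{16}$$

Here $\psi$ is positive and integrable in $x_t$. It absorbs the terms that involve only $(x_t,\tilde s_t)$. The factors $z_{a,\tau}$ are:

- $(E_r-1)f_\omega/\lambda_a$ at time $t-r$;
- $E_j$ at time $t-j$, for $0<j<r$;
- $F_\omega(x_t,\tilde s_t)\exp(-\mathrm iB^b\omega\cdot\tilde s_t)/f_\omega$ at time $t$.

Atoms that start before time $0$ contribute nothing, since their first factor vanishes.

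Each $z_{a,\tau}$ is a function of $(x_\tau,\tilde Y_\tau)$, with one exception. The first factor of an atom of range $v$ is a function of $(Y_\tau,\hat x_\tau)$.

We have $\lambda_a\le C$. Moreover $\min(2,y)\le2y^\kappa$ for $0<\kappa<1$, and $\beta_r^\kappa$ decreases rapidly. For every fixed $\ell$, a small enough $\kappa$ thus gives

$$\sum_{a\ni\tau}\lambda_a|a|^\ell\le C_{\ell,\kappa}B^{(b+1)\kappa}=o(\log1/\varepsilon). \tag{17}$$

### 4.3. Latent particles

For an atom of range $r$, let $\nu=4(r+1)$ and $c_a=\cos^{r+1}(\pi/\nu)\ge1/2$. The convex hull of the $\nu$-th roots of unity contains the disc of radius $\cos(\pi/\nu)$. For $|z|\le1$ we can therefore choose, measurably, a law $\pi_\nu(\cdot|z)$ on these roots with mean $z\cos(\pi/\nu)$.

A *particle* of $a$ is a sequence of roots $\zeta=(\zeta_\tau)_{\tau\in a}$. It has the nonnegative weight

$$\mu_a(\zeta)=\frac{\lambda_a}{c_a}\Big(1+\mathrm{Re}\prod_{\tau\in a}\zeta_\tau\Big)\prod_{\tau\in a}\pi_\nu(\zeta_\tau|z_{a,\tau}).$$

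The total weight of the particles of $a$ is

$$\Lambda_a=\frac{\lambda_a}{c_a}+\lambda_a\,\mathrm{Re}\prod_{\tau\in a}z_{a,\tau}\in[0,3\lambda_a].$$

A *configuration* $\Xi$ gives each atom in $[0,T]$ a count $n_a$ and an ordered list of $n_a$ particles. Let $\Pi(\cdot|\mathbf x_T)$ be the law under which the counts are independent Poisson$(\Lambda_a)$ variables and the particles are independent with laws $\mu_a/\Lambda_a$. By (16),

$$\rho(\mathbf x_T)\,\Pi(\Xi|\mathbf x_T)=\prod_t\psi(x_t,\tilde s_t)\ \prod_a\frac{e^{-\lambda_a/c_a}}{n_a!}\prod_{i=1}^{n_a}\mu_a(\zeta^{a,i}). \tag{18}$$

The *record* $R_\tau$ lists, in a fixed order, the particles that cover $\tau$. Each entry contains $(\omega,r)$, the position of $\tau$ in the atom, and the partial products of the roots just before and just after time $\tau$. The record is *admissible* if

$$\prod_{a\ni\tau}|a|^{n_a}\le\varepsilon^{-\eta}. \tag{19}$$

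Sizes are at least $2$, and the number of possible entries of a given size grows polynomially. So there is $c_0$, depending only on $m$, for which the sum of $|a|^{-c_0}$ over all possible entries is at most $1/2$. Summing over lists shows that there are at most

$$\varepsilon^{-c_0\eta}\sum_{n\ge0}2^{-n}=2\varepsilon^{-c_0\eta} \tag{20}$$

admissible records. Likewise, at most $\varepsilon^{-c_0\eta}$ atoms of size at most $\varepsilon^{-\eta}$ start at any given time.

### 4.4. The variational distribution

Set $n_a=0$ when $|a|>\varepsilon^{-\eta}$. Order the other atoms by starting time, and then by range. Draw each count in turn from Poisson$(\Lambda_a)$, conditioned on preserving (19) at the starting time of $a$. Then draw its particles from $\mu_a/\Lambda_a$. This defines $q(\Xi|\mathbf x_T)$.

The value $n_a=0$ is always allowed. An earlier atom that meets $a$ covers the starting time of $a$, so all records remain admissible.

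**Lemma 4** *For every $\mathbf x_T$, $\mathrm{KL}(q\,\|\,\Pi)\le2\varepsilon(T+1)$.*

*Proof.* Take $\ell=c_0+2/\eta$. An atom with $|a|>\varepsilon^{-\eta}$ contributes $\Lambda_a\le3\varepsilon^{\ell\eta}\lambda_a|a|^\ell$. By (17), these atoms contribute at most $\varepsilon$ per time step.

Any other atom contributes $\mathbb E_q[-\log(1-\varphi_a)]$, where $\varphi_a$ is the Poisson probability of its forbidden counts. Since $1-\varphi_a\ge e^{-3\lambda_a}\ge1/C$, this is at most $C\,\mathbb E_q\varphi_a$.

Each conditioning restricts a count to an initial interval of integers. The earlier counts, together with an unconditioned draw for $a$, are therefore dominated by independent Poisson variables with means $3\lambda_{a'}$. Let $\tau$ be the starting time of $a$. Markov's inequality and (17) give

$$\mathbb E_q\varphi_a\le\varepsilon^{\ell\eta}\exp\Big(3\sum_{a'\ni\tau}\lambda_{a'}|a'|^\ell\Big)\le\varepsilon^{c_0\eta+2-o(1)}.$$

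At most $\varepsilon^{-c_0\eta}$ such atoms start at $\tau$, so they too contribute at most $\varepsilon$ per time step. ∎

### 4.5. The generative model

Let $R'_t$ be the record $R_t$ without the atoms of range $v$ that start at $t$. Define

$$S_t=\begin{cases}(Y_{t+1},\tilde Y_{t+1},R_t)&\text{for the SRNN,}\\ (Y_t,\hat x_t,\tilde Y_t,\tilde Y_{t+1},R'_t)&\text{for the HMM.}\end{cases} \tag{21}$$

Only admissible records are allowed, and $S_{-1}$ is an initial state without particles. By Lemma 3 and (20), the number of states is at most

$$\varepsilon^{-(c_0+1)\eta}\,N\big(K,\varepsilon^{1/2+2\eta}\big). \tag{22}$$

*Factorization.* In (18), attach the factors $\pi_\nu$ to their own times, and all other factors of an atom to its final time. Include also the constants $e^{-\lambda_a/c_a}$ of the atoms that end in $[0,T]$ but start before $0$. This multiplies (18) by a number in $(0,1]$ that is bounded below independently of $T$. The result has the form

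$$\prod_{t=0}^TW(S_{t-1},x_t,S_t). \tag{23}$$

The function $W\ge0$ is independent of $t$, integrable in $x$, and zero on inconsistent transitions.

In the HMM case, the first factor of an atom of range $v$ starting at $t-1$ is attached to time $t$. It depends only on $(Y_{t-1},\hat x_{t-1})$ and on a root stored in $R'_t$. Every factor involving $x_t$, including the consistency conditions on $\hat x_t$ and $\tilde Y_{t+1}$, depends only on $(S_t,x_t)$. Hence, in this case,

$$W(S,x,S')=W_1(S,S')\,W_2(S',x). \tag{24}$$

*Normalization.* Call a path from $S_{-1}$ *complete* if it ends with no unfinished particle. Given $\mathbf x_T$, distinct consistent complete paths come from distinct configurations. By (15) and (18), the total integrated weight of the complete paths is at most $(1+\varepsilon)^{T+1}$.

Keep only the states that lie on some complete path of positive integrated weight. On these states let $\overline W(S,S')=\int W(S,x,S')\,\mathrm dx$. A path between two kept states can be completed by adding a fixed path at each end. The spectral radius of $\overline W$ is therefore at most $1+\varepsilon$. It follows that

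$$\phi=\sum_{n\ge0}(1+2\varepsilon)^{-n}\,\overline W^n\mathbf 1$$

is finite and positive, and $\overline W\phi\le(1+2\varepsilon)\phi$. Also $\overline W\phi>0$, because a complete path can always be prolonged without particles. Define the probability kernel

$$p_\theta(x,S'|S)=\frac{W(S,x,S')\,\phi(S')}{(\overline W\phi)(S)}. \tag{25}$$

Under $pq$, the path almost surely uses only kept states. Along such a path, the product of the kernels (25) is at least (23) times $(1+2\varepsilon)^{-T-1}\min\phi/\max\phi$. Combining this with (15), (18) and Lemma 4, we get

$$\mathrm{KL}(pq\,\|\,p_\theta)\le\mathbb E\log\frac p\rho+\mathbb E\,\mathrm{KL}(q\|\Pi)+2\varepsilon T+O_\varepsilon(1)\le5\varepsilon T+O_\varepsilon(1). \tag{26}$$

*Architecture and look-ahead.* In the first case of (21), put $h_t=S_{t-1}$. The kernel (25) factors as $p_\theta(x_t|h_t)\,p_\theta(h_{t+1}|h_t,x_t)$, so the model is an SRNN. Marginalizing out $S_T$ cannot increase (26). The states $\mathbf h_t$ involve only atoms that start before $t$.

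In the second case, put $h_t=S_t$. By (24), the model is an HMM. The states $\mathbf h_t$ involve only atoms that start before $t$, or that start at $t$ with range less than $v$.

In both cases, these atoms form an initial segment of the order of section 4.4, and they all end by time $t+v-1=t+k$. Thus $q$ has look-ahead $k$, and $\Delta_k(\theta)\le5\varepsilon$.

Replacing $\varepsilon$ by $\varepsilon/5$ and decreasing $\eta$ in (22) gives the upper bound in (6). The PMM case follows because every SRNN is a PMM. This proves Theorem 1. ∎

## 5. COMPARISON OF THE MODELS

### 5.1. Ranking the architectures

Write $M\preceq M'$ if, for every $\eta>0$, we have $M(\varepsilon)\le\varepsilon^{-\eta}M'(\varepsilon^{1+\eta})$ for all small $\varepsilon$.

**Corollary 1** *Under (A1)–(A4), for every $k$,*

$$M_k^{\rm SRNN}\preceq M_k^{\rm PMM}\le M_k^{\rm SRNN}\le M^{\rm RNN}\preceq M_0^{\rm HMM}. \tag{27}$$

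*Moreover $M_k^{\rm HMM}(\varepsilon)=\varepsilon^{-o(1)}$ as soon as $k\ge L$, with $L$ as in (7).*

*Proof.* The two inequalities come from inclusions of model classes. The first relation and the last statement follow from (6). Finally $H_0=[\,G_1\ \ H_1\,]$, so $\sigma_j(H_0)\le\sqrt2\,\sigma_j(G_1\oplus H_1)$. With (6), this gives the last relation. ∎

For these sources, the extra dependencies of the PMM bring no first-order gain over a nonlinear SRNN, whatever the look-ahead. The HMM is the weakest of the four models under the filtering ELBO. With enough look-ahead, it needs only subpolynomially many states.

### 5.2. Predictors of finite order

**Corollary 2** *Assume (A1)–(A4). Suppose that $A_j=UF^{j-1}V$ is a minimal realization of order $n$. Then, for fixed $k$,*

$$\lim_{\varepsilon\to0}\frac{2\log M_k(\varepsilon)}{\log(1/\varepsilon)}=\begin{cases}n&\text{(RNN),}\\ \operatorname{rank}F^kV+\operatorname{rank}F^{k+1}&\text{(HMM),}\\ \operatorname{rank}F^{k+1}&\text{(SRNN, PMM).}\end{cases} \tag{28}$$

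*Let $z_i$ be the nonzero eigenvalues of $F$, with multiplicity. For the SRNN and the PMM, uniformly over $k\ge n-1$,*

$$\log M_k(\varepsilon)=\sum_i\Big(\frac12\log\frac1\varepsilon-k\log\frac1{|z_i|}\Big)_++o\Big(\log\frac1\varepsilon\Big). \tag{29}$$

*Proof.* Minimality and (A1) imply that $F$ is stable. We have $H_v=\mathcal OF^v\mathcal R$ and, for $v\ge1$, $G_v=\mathcal OF^{v-1}V$. The observability operator $\mathcal O$ is injective and the reachability operator $\mathcal R$ is onto. For fixed $k$, the operator $K$ thus has the rank displayed in (28), and (6) gives the limit.

The singular values of $H_v$ are within constant factors of those of $F^v$. For $v\ge n$, the rank of $F^v$ is the number of nonzero eigenvalues. Yamamoto's theorem [16] states that $\sigma_i(F^v)^{1/v}$ converges to the $i$-th largest modulus of an eigenvalue of $F$. Only $v=O(\log1/\varepsilon)$ contributes to (4), so (6) yields (29). ∎

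In other words, a mode of the predictor costs $\frac12\log(1/\varepsilon)$ nats of memory. To first order, each step of look-ahead removes $\log(1/|z_i|)$ nats from this cost, until nothing is left.

### 5.3. The linear Gaussian sources of [1]

The covariance sequences of [1, Proposition 2] satisfy a linear recursion of order two from lag $2$ on. When they have a positive spectral density, they are those of a process

$$x_t-(\alpha_1+\alpha_2)x_{t-1}+\alpha_1\alpha_2x_{t-2}=e_t-ze_{t-1},\qquad|\alpha_1|,|\alpha_2|,|z|<1,$$

with Gaussian white noise $(e_t)$. The geometric sequences of the linear Gaussian SRNN correspond to $\alpha_2=0$. Assume that $z\notin\{0,\alpha_1,\alpha_2\}$. Then

$$A_1=\alpha_1+\alpha_2-z,\qquad A_j=-z^{j-2}(z-\alpha_1)(z-\alpha_2)\quad(j\ge2).$$

Both $H_{k+1}$ and $G_{k+1}$ have rank one and norm of order $|z|^k$. The matrix $H_0$ has rank two if $\alpha_1\alpha_2\neq0$, and rank one otherwise. Table 1 follows from Theorem 1.

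| Model | $\alpha_1\alpha_2\ne0$ | $\alpha_1\alpha_2=0$ |
|---|---|---|
| RNN | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ |
| HMM | $1+\lvert z\rvert^{2k}\varepsilon^{-1}$ | $1+\lvert z\rvert^{2k}\varepsilon^{-1}$ |
| SRNN and PMM | $1+\lvert z\rvert^{k}\varepsilon^{-1/2}$ | $1+\lvert z\rvert^{k}\varepsilon^{-1/2}$ |

**Table 1.** Number of latent states needed for an ELBO gap $\varepsilon$ with look-ahead $k$, up to a factor $\varepsilon^{o(1)}$.

Consider the first column, with the filtering family $k=0$ of [1]. A PMM needs half as many bits of latent memory as any RNN or HMM, and a nonlinear SRNN achieves the same saving.

## 6. CONCLUSIONS

For sources satisfying (A1)–(A4), the latent memory required by variational training is determined by a shifted Hankel matrix. This gives a ranking of the four architectures under the objective with which they are trained. For predictors of finite order, it also gives an explicit rate of exchange between look-ahead and memory.

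The results count latent states and concern the best attainable ELBO. They do not bound the number of parameters or the cost of optimization, and they leave room for subpolynomial differences between the SRNN and the PMM. Discrete observations, polynomially decaying filters and sources with a nonlinear recurrence are not covered.
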